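\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\allowdisplaybreaks

\title{Primal-Dual Distributed GTD with Uncoordinated Clocks:\\ Exact Convergence and Individual Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the primal-dual distributed gradient temporal-difference (DGTD) algorithm of Lee, Yoon and Hovakimyan when the agents do not share a step size. We prove that, without projection, every agent converges almost surely to the exact solution. The samples may be Markovian and off-policy, and the delays may be unbounded. The step-size ratios may be unbounded, and the agents may change their order of speed infinitely often. The only joint condition on the step sizes is that the cumulative steps of each pair of agents trace an asymptotically straight curve. Each agent can ensure this by a test on its own sequence. The condition cannot be relaxed by any fixed tolerance: monotone step sizes within a factor $1\pm\epsilon$ of a common sequence can make DGTD diverge. For regular step sizes, the mean-square error of each agent is at most of the order of its own step size, and its averaged iterate is asymptotically equivalent to the centralized batch estimator.
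\end{abstract}

\section{Introduction}

Our aim is to remove the common step size from the convergence theory of the DGTD algorithm of Lee, Yoon and Hovakimyan~\cite{lyh}. In their problem, $N$ agents with private rewards evaluate a fixed policy for the average reward by exchanging parameters over a graph. Their main theorem assumes independent samples, synchronous updates, projection onto boxes, and one Robbins--Monro step-size sequence for all agents. It states that the iterates approach the stationary set of a projected ODE. They deferred the proof that the limit solves the evaluation problem, and asked whether DGTD has a provable advantage over averaging consensus.

Later work has concentrated on rates. Lee and Hu~\cite{leehu} obtained an $O(1/\sqrt k)$ saddle-point gap for a variant of DGTD on random networks. Lim and Lee~\cite{limlee} proved last-iterate mean-square bounds for a primal-dual TD algorithm, including Markovian samples. Finite-time bounds for other distributed TD methods appear in~\cite{ding,chen,yang}, and asymptotic normality of a stochastic primal-dual method in~\cite{lei}. In these papers all agents use the same step sizes. Unequal step sizes or update frequencies are known to bias methods that average local updates, and the remedies in~\cite{huang,mahran} track or rescale the steps. Gradient tracking tolerates unequal constant steps~\cite{nedic}, but uses a prescribed initialization and synchronous mixing.

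General stochastic approximation theory covers unequal step sizes in three main situations. For maximum-norm contractions the schedule is essentially arbitrary~\cite{tsitsiklis}, but DGTD is not such a contraction. For general stable dynamics, Borkar~\cite{borkar} and Yu, Wan and Sutton~\cite{yws} require comparably frequent updates, under conditions that give all components the same asymptotic speed. Multi-time-scale theory~\cite{deb} requires a fixed ordering, with successive step-size ratios tending to zero. For two ordered time scales, the mean-square error of each component is of the order of its own step size~\cite{konda,haque}.

Our main contribution is a convergence theorem that needs neither comparable speeds nor an ordering.
\begin{enumerate}
\item Proposition~\ref{prop:main} proves exact convergence of unprojected DGTD for all asymptotically straight clocks. For comparable clocks it also covers projection. That part contains the theorem of~\cite{lyh} for nondegenerate boxes, and identifies the limit.
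\item Proposition~\ref{prop:rate} proves $\mathbb E\|w_{i,k}-w^*\|^2=O(\alpha_{i,k})$ for each agent $i$, for any number of time scales, which may cross. It also shows that averaging recovers the centralized estimator.
\item Proposition~\ref{prop:diverge} shows that an arbitrarily small persistent bending of the clocks can cause divergence.
\end{enumerate}
To our knowledge, these are the first results of this kind for DGTD or its variants. They also give one answer to the question of~\cite{lyh}: DGTD is exact under step sizes for which averaging consensus has the wrong limit (Example~\ref{ex:consensus}).

The proofs use several known ideas. Block-diagonal Lyapunov functions are classical in multi-parameter singular perturbations~\cite{khalil}. Cross terms for primal-dual dynamics are used in~\cite{quli,limlee}. The cross term of~\cite{limlee} contains the Laplacian and couples different agents, whereas ours stays within each agent. We also use rescaling arguments~\cite{tsitsiklis,borkarmeyn}, the noise condition of Kushner and Clark~\cite{kc}, the Poisson equation~\cite{bmp}, and iterate averaging~\cite{pj}. The two main additional steps are an induction over the sets of agents that are temporarily fast, and an energy estimate for the adjoint recursion that never compares two agents' step sizes.

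\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or induced norm, $\|x\|_H=(x^THx)^{1/2}$, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. For a closed convex set $C$, $\Gamma_C$ is the projection and $N_C(x)$ is the normal cone. A bar denotes stacking over agents for vectors, and the block-diagonal matrix for local matrices. The coordinates of $x$ owned by agent $i$ form $x_i$. For a set $U$ of agents, $x_U$ and $A_{UU}$ are the corresponding subvector and principal submatrix. The letter $K$ denotes a finite constant that may change from line to line.

\subsection{Graph theory}
The agents $\cV=\{1,\dots,N\}$ are the nodes of an undirected graph with neighbor sets $\mathcal N_i$ and Laplacian $L$. With $q$ the number of features, put $\bar L=L\otimes I_q$.
\begin{assumption}\label{as:graph}
The graph is connected.
\end{assumption}

\section{Reinforcement learning overview}
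Consider a finite Markov decision process with discount factor $\gamma\in(0,1)$ and a target policy with transition matrix $P^\pi$ and expected reward $r^\pi$. Let $\Phi$ have rows $\phi(s)^T$, where $\phi(s)\in\mathbb R^q$, and let $D$ be the diagonal matrix of the sampling distribution. Put
\[
M=\Phi^TD\Phi,\qquad B=\Phi^TD(I-\gamma P^\pi)\Phi,\qquad f=\Phi^TDr^\pi .
\]
GTD~\cite{sutton} minimizes the mean-square projected Bellman error $\frac12\|f-Bw\|_{M^{-1}}^2$. A transition from $s$ to $s'$ with reward $r$ and importance ratio $\rho$ gives the estimates
\[
\hat M=\phi(s)\phi(s)^T,\qquad \hat B=\rho\,\phi(s)(\phi(s)-\gamma\phi(s'))^T,\qquad \hat f=\rho\, r\,\phi(s).
\]
On-policy, $\rho=1$.

\section{Distributed reinforcement learning overview}
Agent $i$ has its own reward and may have its own sampling distribution. These define $X_i=(M_i,B_i,f_i)$. Its sample at time $k$ is $\hat X_{i,k}=(\hat M_{i,k},\hat B_{i,k},\hat f_{i,k})$.
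\begin{assumption}\label{as:model}
Each $M_i$ is positive definite, and $\bigcap_i\ker B_i=\{0\}$.
\end{assumption}
\begin{problem}\label{prob}
Every agent must learn the unique minimizer $w^*$ of $\sum_i\frac12\|f_i-B_iw\|^2_{M_i^{-1}}$.
\end{problem}
Assumptions~\ref{as:graph} and~\ref{as:model} are in force throughout. In~\cite{lyh}, all agents sample from the positive stationary distribution of $P^\pi$, and $\Phi$ has full column rank. Then Assumption~\ref{as:model} holds, and $w^*$ solves the projected Bellman equation for the average reward.

\section{Primal-dual DGTD with uncoordinated clocks}

Agent $i$ stores $x_i=(\theta_i,v_i,\mu_i,w_i)\in\mathbb R^{4q}$. In the ordering $x=(\bar\theta,\bar v,\bar\mu,\bar w)$, the mean dynamics of~\cite{lyh} is $\dot x=-F(x)$, where
\[
F(x)=Ax+b,\qquad
A=\begin{bmatrix}\bar M&0&0&\bar B\\0&I&0&-\bar L\\0&0&0&-\bar L\\-\bar B^T&\bar L&\bar L&0\end{bmatrix},\qquad
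b=\begin{bmatrix}-\bar f\\0\\0\\0\end{bmatrix}.
\]
Its stationary points are found as in~\cite{lyh}.

\begin{proposition}\label{prop:stat}
The kernel of $A$ is $\cK=\{(0,0,\mathbf 1\otimes u,0):u\in\mathbb R^q\}$. The set $\cR=\{x:F(x)=0\}$ equals $x^*+\cK$ for a point $x^*$ with $w_i^*=w^*$, $v_i^*=0$ and $\theta_i^*=M_i^{-1}(f_i-B_iw^*)$.
\end{proposition}
\begin{proof}
The first three block equations say that all $w_i$ equal some $w$, that $\bar v=0$, and that $\theta_i=M_i^{-1}(f_i-B_iw)$. The last is $\bar L\bar\mu=\bar B^T\bar\theta$. It is solvable exactly when $\sum_iB_i^T\theta_i=0$, which is the optimality condition of Problem~\ref{prob}. It then determines $\bar\mu$ up to $\ker\bar L$. The case $\bar f=0$ gives the kernel.
\end{proof}

Call $x$ \emph{centered} if $0$ lies in the convex hull of $\mu_1,\dots,\mu_N$. Call a matrix \emph{agentwise} if it is block diagonal with respect to $x_1,\dots,x_N$.

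\begin{proposition}\label{prop:lyap}
There are $c>0$ and positive definite agentwise matrices $Q,Q'$, with $\|Q'\|=\|Q\|$, such that every centered $x$ satisfies
\begin{equation}\label{eq:lyap}
x^TQAx\ge c\|x\|^2,\qquad x^TQ'A^Tx\ge c\|x\|^2,\qquad \|x\|\le K\dist(x,\cK).
\end{equation}
Moreover, $\ker A^T=\cK$, and $A_{UU}$ is nonsingular for every nonempty $U\subsetneq\cV$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lyap}.
\end{proof}

Algorithm~\ref{alg} is the algorithm of~\cite{lyh} with individual step sizes and delayed messages. An agent is idle at time $k$ if $\alpha_{i,k}=0$. Thus $k$ can simply enumerate the update events, and the agents need not know it.

\begin{algorithm}[ht]
\caption{DGTD with uncoordinated clocks}\label{alg}
At time $k$, agent $i$ has a step size $\alpha_{i,k}\ge0$ and the state of each neighbor $j$ from some time $\sigma_{ij}(k)\le k$. For $y\in\{v,\mu,w\}$ it forms $\Delta y_{i,k}=\sum_{j\in\mathcal N_i}(y_{i,k}-y_{j,\sigma_{ij}(k)})$, and sets
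\begin{align*}
\theta_{i,k+1}&=\theta_{i,k}-\alpha_{i,k}(\hat M_{i,k}\theta_{i,k}+\hat B_{i,k}w_{i,k}-\hat f_{i,k}),\\
v_{i,k+1}&=v_{i,k}-\alpha_{i,k}(v_{i,k}-\Delta w_{i,k}),\\
\mu_{i,k+1}&=\mu_{i,k}+\alpha_{i,k}\Delta w_{i,k},\\
w_{i,k+1}&=w_{i,k}+\alpha_{i,k}(\hat B_{i,k}^T\theta_{i,k}-\Delta v_{i,k}-\Delta\mu_{i,k}).
\end{align*}
In the \emph{projected} version, $x_0$ lies in a compact box $C$, and each coordinate is clipped to its interval after the update.
\end{algorithm}

The \emph{clock} of agent $i$ is $\tau_i(k)=\sum_{m<k}\alpha_{i,m}$. Write $\tau_i(m,n)=\tau_i(n)-\tau_i(m)$. Each of the following conditions involves only one clock.

\begin{assumption}\label{as:local}
For every $i$ and every $j\in\mathcal N_i$:
\begin{enumerate}
\item $\alpha_{i,k}\to0$ and $\tau_i(k)\to\infty$;
\item $\tau_j(\sigma_{ij}(k),k)\to0$;
\item the samples $\hat X_{i,k}$ are bounded, and
$\displaystyle\lim_{m\to\infty}\ \sup_{n\ge m:\ \tau_i(m,n)\le1}\Big\|\sum_{k=m}^{n-1}\alpha_{i,k}(\hat X_{i,k}-X_i)\Big\|=0$.
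\end{enumerate}
\end{assumption}

Define the \emph{bending} of a pair of clocks by
\[
\beta_{ij}(m,T)=\sup\big|\tau_i(m,k)\,\tau_j(k,n)-\tau_j(m,k)\,\tau_i(k,n)\big|,
\]
where the supremum is over $k,n$ with $m\le k\le n$ and $\tau_i(m,n)+\tau_j(m,n)\le T$. The quantity maximized is twice the area of a triangle with vertices on the plane curve $(\tau_i,\tau_j)$.

\begin{assumption}[Asymptotically straight clocks]\label{as:straight}
For all $i,j$ and $T>0$, $\beta_{ij}(m,T)\to0$ as $m\to\infty$.
\end{assumption}

This places no bound on the slope of the curve, which may move between $0$ and $\infty$ forever. We call the clocks \emph{comparable} if $\tau_i(m,n)\le K(1+\tau_j(m,n))$ for all $i,j$ and $m\le n$. Our main result holds path by path.

\begin{proposition}[Convergence of DGTD]\label{prop:main}
Consider any sample path on which Assumptions~\ref{as:local} and~\ref{as:straight} hold.
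\begin{enumerate}
\item[(a)] Without projection, $\dist(x_k,\cR)\to0$ from every initial state. In particular, $w_{i,k}\to w^*$ for every agent $i$.
\item[(b)] With projection, suppose that the clocks are comparable, and that the interval of every $v$-coordinate contains $0$ and has positive length. Then $\dist(x_k,\cP)\to0$, where $\cP=\{x\in C:-F(x)\in N_C(x)\}$. If, in addition, $C\cap\cR\neq\emptyset$ and $\bar\theta^*,\bar v^*,\bar w^*$ are interior to their boxes, then $\cP=C\cap\cR$, so $w_{i,k}\to w^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The next result gives conditions under which the hypotheses hold.

\begin{proposition}\label{prop:check}
Each of the following implies Assumption~\ref{as:straight}.
\begin{enumerate}
\item[(i)] The steps are positive, and every ratio $\alpha_{i,k}/\alpha_{j,k}$ has a limit in $[0,\infty]$.
\item[(ii)] The steps are positive, and $1/\alpha_{i,k+1}-1/\alpha_{i,k}\to0$ for every $i$.
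\item[(iii)] $\tau_i(k)=\chi_i(s_k)+o(1)$, where $s_k\uparrow\infty$, each $\chi_i$ has a continuous positive derivative, and every ratio $\chi_i'/\chi_j'$ has a limit in $[0,\infty]$.
\end{enumerate}
For bounded samples, each of the following implies that item~3 of Assumption~\ref{as:local} holds almost surely.
\begin{enumerate}
\item[(iv)] The samples are unbiased given the past, the steps are determined by the past, and $\sum_k\alpha_{i,k}^2<\infty$ almost surely.
\item[(v)] The samples used at the successive updates of agent $i$ are a function of an irreducible finite Markov chain, with stationary mean $X_i$. Its successive nonzero steps form a deterministic, nonincreasing, square-summable sequence. The update times are arbitrary.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:check}.
\end{proof}

Condition (ii) needs no coordination, since each agent checks only its own sequence.

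\begin{remark}
By (i) and (iv), Proposition~\ref{prop:main}(b) contains the main theorem of~\cite{lyh} whenever the $v$-intervals have positive length. Our proof is independent of the one given there, whose stability step treats $Ax+b$ as a gradient although $A$ is not symmetric.

Some nondegeneracy of the boxes is necessary. Take a noiseless problem with $N\ge2$ and common square-summable steps. Let the boxes for $\bar\theta,\bar v$ be $\{\bar\theta^*\},\{0\}$, and let $\bar\mu^*,\bar w^*$ be interior to theirs. Then $\xi=\bar w-\bar w^*+\mathrm i(\bar\mu-\bar\mu^*)$ obeys $\xi_{k+1}=(I+\mathrm i\alpha_k\bar L)\xi_k$ while it is small. If $\xi_0$ is a small eigenvector of $\bar L$ with positive eigenvalue, then $\|\xi_k\|$ stays small and never decreases. The iterates therefore do not approach $\cP$.
\end{remark}

We next bound the error of each agent. Put $c_0=c/(2\|Q\|)$, a constant that depends only on $A$. Let $\hat w_n$ be the centralized batch estimator, which solves Problem~\ref{prob} with each $X_i$ replaced by $n^{-1}\sum_{k<n}\hat X_{i,k}$. Set $\hat w_n=0$ if these averages violate Assumption~\ref{as:model}.

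\begin{proposition}[Individual rates]\label{prop:rate}
Run Algorithm~\ref{alg} from a deterministic state, without projection or delays. Let $(\hat X_{i,k})_{i\in\cV}$ be a function of a finite Markov chain $Z_k$ with one recurrent class, and let its stationary mean be $(X_i)_{i\in\cV}$. Suppose that the steps of each agent are deterministic, positive and square summable, and that
\begin{equation}\label{eq:regular}
0\le 1/\alpha_{i,k+1}-1/\alpha_{i,k}\le c_0\quad\text{for all large }k.
\end{equation}
\begin{enumerate}
\item[(a)] For every $p\ge2$ there is $K_p<\infty$ such that $\|w_{i,n}-w^*\|_{L^p}\le K_p\sqrt{\alpha_{i,n}}$ for all $i$ and $n$.
\item[(b)] If also $k\alpha_{j,k}\to\infty$ for all $j$, then for every $i$,
\[
\sqrt n\,\Big(\frac1n\sum_{k<n}w_{i,k}-\hat w_n\Big)\to0\quad\text{in probability}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rate}.
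\end{proof}

The sampling model includes independent samples, one shared trajectory, and independent ergodic trajectories. The constant $K_p$ may depend on the problem, the initial state and all the step-size sequences.

Finally, the limit $0$ in Assumption~\ref{as:straight} cannot be replaced by a tolerance $\epsilon T^2$ that is independent of the problem.

\begin{proposition}[Sharpness]\label{prop:diverge}
For every $\epsilon\in(0,1/5]$ there are a noiseless on-policy problem on a complete bipartite graph, constants $\nu,k_0$, and nonincreasing step sizes with
\[
\frac{1-\epsilon}{\nu(k+k_0)}\le\alpha_{i,k}\le\frac{1+\epsilon}{\nu(k+k_0)},\qquad \beta_{ij}(m,T)\le\epsilon T^2,
\]
for which Algorithm~\ref{alg}, without projection or delays, has $\sup_k\|\bar w_k\|=\infty$ from Lebesgue-almost every initial state.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:diverge}.
\end{proof}

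\section{Examples}

\begin{example}[Crossing time scales]
For $k\ge3$, let two agents use $\alpha_{1,k}=k^{-3/4+e_k}$ and $\alpha_{2,k}=k^{-3/4-e_k}$, where $e_k=\frac18\sin\log\log k$. The ratio has lower limit $0$ and upper limit $\infty$, so the steps are neither comparable nor ordered. As a function of $k$, each $1/\alpha_{i,k}$ has a positive derivative of size at most $k^{-1/8}$. Hence the step-size hypotheses of Proposition~\ref{prop:main}(a) and of both parts of Proposition~\ref{prop:rate} hold.
\end{example}

\begin{example}[Very unequal agents]
Let agent~1 update at every time and agent~2 only at the times $2^n$. Each uses the step $n^{-2/3}$ at its $n$th update. Up to constants and $o(1)$, the clocks are $3k^{1/3}$ and $3(\log_2k)^{1/3}$. By Proposition~\ref{prop:check}(iii) and (v), both agents converge to $w^*$, in which their objectives have equal weight.

If instead agent~1 uses $1/(c_0(k+1))$ and all other agents use $(k+1)^{-0.6}$, then Proposition~\ref{prop:rate} gives agent~1 a mean-square error of $O(1/k)$, despite the larger steps of its neighbors.
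\end{example}

\begin{example}[Comparison with consensus]\label{ex:consensus}
Take two agents, one state, $\phi=1$, and rewards $r_1\ne r_2$. Let $\alpha_{1,k}=2\alpha_{2,k}$ be Robbins--Monro steps. A local TD step followed by exact averaging gives
\[
w_{k+1}=w_k+\tfrac12\textstyle\sum_i\alpha_{i,k}\big(r_i-(1-\gamma)w_k\big).
\]
This converges to $(2r_1+r_2)/(3(1-\gamma))$. With the same steps, DGTD converges to the correct value $(r_1+r_2)/(2(1-\gamma))$.
\end{example}

\section{Conclusion}
Unprojected DGTD converges to the exact solution for all asymptotically straight clocks, however unequal their speeds, while an arbitrarily small persistent bending can destroy convergence. With regular steps, each agent attains the rate of its own step size. We have not treated projection with incomparable clocks, or rates under delays and idle periods. We also do not claim that straightness is necessary for each individual problem and schedule.

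\appendix

\section{Proof of Proposition~\ref{prop:lyap}}\label{app:lyap}
If $x$ is centered, Cauchy--Schwarz along a path of the graph gives
\begin{equation}\label{eq:poincare}
\|\mu_i\|^2\le\max_j\|\mu_i-\mu_j\|^2\le N\bar\mu^T\bar L\bar\mu .
\end{equation}
This proves the third inequality in~\eqref{eq:lyap}. For $x'=(\bar\theta',\bar v',\bar\mu',\bar w')$, define a symmetric agentwise matrix $Q$ by
\[
x^TQx'=x^Tx'+\epsilon\Big[\bar\theta^T\bar B\bar w'+\bar w^T\bar B^T\bar\theta'-\bar v^T\bar w'-\bar w^T\bar v'+\tfrac12\bar\mu^T\bar w'+\tfrac12\bar w^T\bar\mu'\Big].
\]
Set $x'=Ax$ and $a=\|\bar\theta\|+\|\bar v\|$. We have $x^TAx=\|\bar\theta\|_{\bar M}^2+\|\bar v\|^2$. Every term in the bracket that contains $\bar\theta$ or $\bar v$ is bounded in absolute value by $Ka\|x\|$. The remaining terms sum to
\[
\|\bar B\bar w\|^2+\tfrac12\bar w^T\bar L\bar w+\tfrac12\bar\mu^T\bar L\bar\mu .
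\]
The form in $\bar w$ is positive definite by Assumptions~\ref{as:graph} and~\ref{as:model}. With~\eqref{eq:poincare}, we obtain for centered $x$
\[
x^TQAx\ge c_1a^2+\epsilon c_2(\|\bar w\|^2+\|\bar\mu\|^2)-\epsilon Ka\|x\|,
\]
where $c_1,c_2>0$ and $K$ do not depend on $\epsilon$. Since $\epsilon Ka\|x\|\le c_1a^2/2+\epsilon^2K^2\|x\|^2/(2c_1)$, a small $\epsilon$ gives both $Q\succ0$ and the first inequality.

Let $J$ change the sign of $\bar w$. Then $A^T=JAJ$, and $J$ preserves $\cK$ and the centered vectors. So $Q'=JQJ$ satisfies the second inequality, and $\ker A^T=\cK$.

Finally, let $x$ vanish outside $U\ne\cV$, with $(Ax)_U=0$. Then $x$ is centered, and $x^TQAx=0$ because $Q$ is agentwise. Hence $x=0$. \qed

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
Constants in this appendix may depend on the sample path. Before projection, the update is $x_{i,k}-\alpha_{i,k}u_{i,k}$, where
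\[
u_{i,k}=F_i(x_k)+\Xi_{i,k}\eta_{i,k}+\delta_{i,k},\qquad \eta_{i,k}=(\theta_{i,k},w_{i,k},1).
\]
The matrix $\Xi_{i,k}$ is linear in $\hat X_{i,k}-X_i$ and is defined by
\[
\Xi_{i,k}(\theta,w,1)=\big((\hat M_{i,k}-M_i)\theta+(\hat B_{i,k}-B_i)w-(\hat f_{i,k}-f_i),\ 0,\ 0,\ -(\hat B_{i,k}-B_i)^T\theta\big).
\]
The delay error satisfies $\|\delta_{i,k}\|\le K\max_{j\in\mathcal N_i}\|x_{j,k}-x_{j,\sigma_{ij}(k)}\|$. Put
\[
G_k=\max\Big\{1,\ \max_{m\le k}\dist(x_m,\cR)\Big\}.
\]

\begin{lemma}\label{lem:noise}
In both versions of the algorithm, $\|x_{i,k+1}-x_{i,k}\|\le K\alpha_{i,k}G_k$. For each $T$, as $m\to\infty$,
\[
\sup_{n\ge m:\ \tau_i(m,n)\le T}\ G_n^{-1}\Big\|\sum_{k=m}^{n-1}\alpha_{i,k}(\Xi_{i,k}\eta_{i,k}+\delta_{i,k})\Big\|\to0 .
\]
\end{lemma}
\begin{proof}
We have $\|x_{i,k+1}-x_{i,k}\|\le\alpha_{i,k}\|u_{i,k}\|$ and $\|F(x_k)\|+\|\eta_{i,k}\|\le KG_k$. By item~2 of Assumption~\ref{as:local}, $\|\delta_{i,k}\|\le o(1)\max_{m<k}\|u_m\|$. Thus $\|u_k\|\le KG_k+\frac12\max_{m<k}\|u_m\|$ for large $k$. As $G_k$ is nondecreasing, induction gives $\|u_k\|\le KG_k$. This proves the first claim and shows that $\delta_{i,k}=o(G_k)$.

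Fix $\epsilon\in(0,1/2)$. For large $m$, split $[m,n)$ into at most $T/\epsilon+1$ blocks of $\tau_i$-length at most $2\epsilon$. Replacing $\eta_{i,k}$ by its value at the start of its block changes the sum by at most $K\epsilon TG_n$. After this replacement, each block contributes $o(G_n)$ by item~3. Let $m\to\infty$ and then $\epsilon\to0$.
\end{proof}

Given times $n_l\to\infty$, write $t_i(k)=\tau_i(k)-\tau_i(n_l)$, suppressing $l$. Say that $i$ is \emph{frozen relative to} $j$ along $(n_l)$ if, for every $T$,
\[
\max\{|t_i(k)|:|t_j(k)|\le T\}\to0\quad\text{as }l\to\infty.
\]
This relation is transitive and irreflexive, and it passes to subsequences.

\begin{lemma}\label{lem:speed}
Every sequence $n_l\to\infty$ has a subsequence for which there are numbers $\lambda_{ij}=1/\lambda_{ji}\in[0,\infty]$ with the following property. If $\lambda_{ij}<\infty$, then for every $T$,
\begin{equation}\label{eq:speed}
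\max\{|t_i(k)-\lambda_{ij}t_j(k)|:|t_j(k)|\le T\}\to0 .
\end{equation}
Along this subsequence, $i$ is frozen relative to $j$ if and only if $\lambda_{ij}=0$.
\end{lemma}
\begin{proof}
Put $\lambda_{ii}=1$ and treat the pairs $i\ne j$ in turn. Let $k_l$ be the first index with $t_i+t_j\ge1$. Along a subsequence, $(t_i(k_l),t_j(k_l))\to(a,a')$ with $a,a'\ge0$ and $a+a'=1$. Set $\lambda_{ij}=a/a'$. Apply Assumption~\ref{as:straight} to the triangle with indices $k,n_l,k_l$, whose area does not depend on their order. For every $R$, this gives
\[
a't_i(k)-at_j(k)=a'(t_i(k)+t_j(k))-t_j(k)\to0
\]
uniformly on $\{|t_i+t_j|\le R\}$.

If $a'>0$, choose $R$ with $a'(R-1)>T$. For large $l$, on each side of $n_l$ there is an index with $R-1\le|t_i+t_j|\le R$, and there $|t_j|>T$. By monotonicity, $\{|t_j|\le T\}\subset\{|t_i+t_j|\le R\}$. This proves~\eqref{eq:speed}. The last claim follows from~\eqref{eq:speed} and the fact that two agents cannot each be frozen relative to the other.
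\end{proof}

\subsection*{Proof of part (a)}
Call $U\subset\cV$ \emph{fast} along $(n_l)$ if every agent outside $U$ is frozen relative to every agent in $U$. We prove by induction on $|U|$ that
\begin{equation}\label{eq:claim}
U\text{ fast along }(n_l)\quad\Longrightarrow\quad F_U(x_{n_l})/G_{n_l}\to0 .
\end{equation}
This suffices. Indeed, $\cV$ is fast along every sequence, and $\dist(x,\cR)\le K\|F(x)\|$. So~\eqref{eq:claim} gives $\dist(x_n,\cR)/G_n\to0$. If $G_n$ were unbounded, this ratio would equal $1$ infinitely often. Hence $G_n$ is bounded, and (a) follows.

The claim is trivial for $U=\emptyset$. For $U\neq\emptyset$, it is enough to prove it along some further subsequence of any given subsequence, so we may apply Lemma~\ref{lem:speed}. Choose $j\in U$ such that no agent in $U$ is frozen relative to $j$. This is possible because a finite strict partial order has a minimal element. Put $\lambda_i=\lambda_{ij}$ and
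\[
S=\{i\in U:0<\lambda_i<\infty\},\qquad U'=\{i\in U:\lambda_i=\infty\},\qquad I_l(T)=\{k\le n_l:t_j(k)\ge-T\}.
\]
Then $U=S\cup U'$, $j\in S$, and $\lambda_i=0$ for $i\notin U$. Also $\min I_l(T)\to\infty$.

\emph{Step 1: $U'$ is fast along every sequence $k_l\in I_l(T)$.}
Let $i\in U'$. Suppose that $j$ is not frozen relative to $i$ along $(k_l)$. Apply Lemma~\ref{lem:speed} to a subsequence of $(k_l)$ on which the defining maximum stays away from zero. It gives a finite speed of $i$ relative to $j$. So $\tau_i(k)-\tau_i(k_l)$ is bounded, uniformly in $l$, on $\{k:|\tau_j(k)-\tau_j(k_l)|\le T+2\}$. This set contains $n_l$ and the first index $n_l'$ with $t_j(n_l')\ge1$. Hence $t_i(n_l')$ is bounded while $t_j(n'_l)\ge1$, which contradicts $\lambda_{ji}=0$.

Thus $t_j(k)-t_j(k_l)\to0$ uniformly on $\{k:|\tau_i(k)-\tau_i(k_l)|\le R\}$, for each $R$. On that set $|t_j|\le T+1$ eventually. By~\eqref{eq:speed}, $t_h(k)-t_h(k_l)\to0$ uniformly there for every $h\notin U'$. This proves Step~1.

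Since $|U'|<|U|$ and $G_k\le G_{n_l}$ on $I_l(T)$, the induction hypothesis now gives
\begin{equation}\label{eq:fast}
\max_{k\in I_l(T)}\|F_{U'}(x_k)\|/G_{n_l}\to0 .
\end{equation}

\emph{Step 2: a limit path.}
Let $x_l^\circ\in\cR$ have the same $\mu_j$-component as $x_{n_l}$, and put $\hat z_k=(x_k-x_l^\circ)/G_{n_l}$. For $k\le n_l$ we have $\dist(\hat z_k,\cK)\le1$ and $A\hat z_k=F(x_k)/G_{n_l}$. The vector $\hat z_{n_l}$ is centered, so it is bounded by~\eqref{eq:lyap}. For $i\notin U'$ and $k,k'\in I_l(T)$, Lemma~\ref{lem:noise} and~\eqref{eq:speed} give
\[
\|\hat z_{i,k}-\hat z_{i,k'}\|\le K\lambda_i|t_j(k)-t_j(k')|+o(1).
\]
The mesh of the points $t_j(k)$ tends to zero. By the Arzel\`a--Ascoli argument and diagonal extraction, there are Lipschitz functions $\zeta_i$ on $(-\infty,0]$ such that, along a subsequence,
\begin{equation}\label{eq:limit}
\max_{k\in I_l(T)}\|\hat z_{i,k}-\zeta_i(t_j(k))\|\to0\quad\text{for every }T.
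\end{equation}
If $U'\ne\emptyset$, then $A_{U'U'}$ is nonsingular. By~\eqref{eq:fast}, the limit~\eqref{eq:limit} therefore holds also for $i\in U'$, with $\zeta_{U'}$ determined by $(A\zeta)_{U'}=0$.

For $i\in S$ and $k\le k'$ in $I_l(T)$, Lemma~\ref{lem:noise} gives
\[
\hat z_{i,k'}-\hat z_{i,k}=-\sum_{m=k}^{k'-1}\big(t_i(m+1)-t_i(m)\big)\,\big(A\zeta(t_j(m))\big)_i+o(1).
\]
By~\eqref{eq:speed} and the continuity of $\zeta$, the sum equals $\lambda_i\int_{t_j(k)}^{t_j(k')}(A\zeta)_i\,dt+o(1)$. Thus, on $(-\infty,0]$,
\[
\dot\zeta_i=-\lambda_i(A\zeta)_i\ \ (i\in S),\qquad (A\zeta)_{U'}=0,\qquad \dot\zeta_i=0\ \ (i\notin U),\qquad \dist(\zeta,\cK)\le1 .
\]

\emph{Step 3: the limit path is constant.}
We first choose a vector $\zeta^\circ$ with $(A\zeta^\circ)_U=0$ such that $e(t)=\zeta(t)-\zeta^\circ$ is centered and vanishes outside $U$.

If $U\ne\cV$, let $\zeta^\circ$ agree with $\zeta$ outside $U$, and solve $(A\zeta^\circ)_U=0$ using the invertibility of $A_{UU}$. Then $e$ has a zero block, so it is centered.

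If $U=\cV$, note that the $\mu$-components of $A\zeta$ sum to zero over all agents and vanish on $U'$. Hence the $\mu$-component of $\sum_{i\in S}\zeta_i/\lambda_i$ is constant in time. Choose $\zeta^\circ\in\cK$ so that this constant is zero for $e$. Again $e$ is centered.

In both cases $e$ is bounded on $(-\infty,0]$ by~\eqref{eq:lyap}. Let $Q_i$ be the blocks of $Q$, and put $W=\sum_{i\in S}e_i^TQ_ie_i/\lambda_i$. Since $(Ae)_{U'}=0$ and $e$ vanishes outside $U$,
\[
\dot W=-2e^TQAe\le-2c\|e\|^2\le-c'W
\]
for some $c'>0$. So $W(t)\le \exp(-c'(t-s))W(s)$ for $s<t$. Letting $s\to-\infty$ gives $W\equiv0$, and the display then gives $e\equiv0$. Consequently $F_U(x_{n_l})/G_{n_l}\to(A\zeta(0))_U=0$, which proves~\eqref{eq:claim}. \qed

\subsection*{Proof of part (b)}
Here $G_k$ is bounded. Take any $n_l\to\infty$ and apply Lemma~\ref{lem:speed}. Comparability rules out frozen agents, so $\lambda_i=\lambda_{i1}\in(0,\infty)$ for all $i$. As in Step~2, with $j=1$ and no rescaling, a subsequence of the iterates converges in the sense of~\eqref{eq:limit} to a Lipschitz path $\zeta:(-\infty,0]\to C$. It suffices to show that $\zeta(0)\in\cP$.

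Let $r$ be a scalar coordinate, with interval $[a_r,a_r']$, and let $\lambda_r$ be the speed of its owner. Clipping can only increase a coordinate that ends below $a_r'$, and can only decrease one that ends above $a_r$. Passing to the limit with Lemma~\ref{lem:noise} gives the following property.
\begin{quote}
$(*)$ The function $\zeta_r(t)+\lambda_r\int_0^tF_r(\zeta(s))\,ds$ is nondecreasing on intervals where $\zeta_r<a_r'$, and nonincreasing on intervals where $\zeta_r>a_r$.
\end{quote}
Property $(*)$ and the Lipschitz constant are preserved by time shifts and locally uniform limits. They imply, for almost every $t$,
\begin{equation}\label{eq:incl}
-\dot\zeta_r/\lambda_r-F_r(\zeta)\in N_{[a_r,a_r']}(\zeta_r),\qquad \dot\zeta_r\in\{0,-\lambda_rF_r(\zeta)\}.
\end{equation}
The second relation uses that $\dot\zeta_r=0$ almost everywhere on a level set of $\zeta_r$.

Brouwer's theorem, applied to $x\mapsto\Gamma_C(x-F(x))$, shows that $\cP\ne\emptyset$. For $x^\circ\in\cP$ put $W=\frac12\sum_r(\zeta_r-x_r^\circ)^2/\lambda_r$. Writing $\zeta=(\bar\theta,\bar v,\bar\mu,\bar w)$, we get from~\eqref{eq:incl}
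\begin{equation}\label{eq:fejer}
\dot W\le-(\zeta-x^\circ)^TF(\zeta)\le-(\zeta-x^\circ)^TA(\zeta-x^\circ)=-\|\bar\theta-\bar\theta^\circ\|^2_{\bar M}-\|\bar v-\bar v^\circ\|^2 .
\end{equation}
The right side is Lipschitz in $t$, and it is integrable because $W$ is bounded. Hence $(\bar\theta,\bar v)\to(\bar\theta^\circ,\bar v^\circ)$ as $t\to-\infty$.

We now take, three times in succession, a locally uniform limit of shifts towards $-\infty$. Each resulting path satisfies~\eqref{eq:incl} and takes values in the closed set $\Omega$ of limit points of $\zeta$ at $-\infty$.

On the first path, $\bar\theta$ and $\bar v$ are constant. For each $v$-coordinate, \eqref{eq:incl} says that $(\bar L\bar w)_r-\bar v_r$ is normal to its interval at $\bar v_r$. If $\bar v_r$ is interior, then $(\bar L\bar w)_r$ is constant. At the upper endpoint, $(\bar L\bar w)_r\ge\bar v_r\ge0$. At the lower endpoint, $(\bar L\bar w)_r\le\bar v_r\le0$. So no coordinate of $\bar L\bar w$ changes sign. By~\eqref{eq:incl}, every coordinate of $\bar\mu$ is monotone.

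On the second path, $\bar\mu$ is therefore constant as well. The $w$-component of $F$ is then constant, so every coordinate of $\bar w$ is monotone.

The third path is thus a constant $x^\infty\in\Omega$, and $x^\infty\in\cP$ by~\eqref{eq:incl}. Apply~\eqref{eq:fejer} to the original path with $x^\circ=x^\infty$. The function $W$ is nonincreasing and has lower limit $0$ at $-\infty$. Hence $\zeta\equiv x^\infty$, and $\zeta(0)\in\cP$.

For the last assertion, choose $x^*\in C\cap\cR$ and let $x\in\cP$. Then $(x-x^*)^TA(x-x^*)=(x-x^*)^TF(x)\le0$, so $\bar\theta=\bar\theta^*$ and $\bar v=0$. These are interior points, so the corresponding components of $F(x)$ vanish. That is, $\bar B(\bar w-\bar w^*)=0$ and $\bar L\bar w=0$, whence $\bar w=\bar w^*$. This point is interior too, so $F(x)=0$. The inclusion $C\cap\cR\subset\cP$ is immediate. \qed

\section{Proof of Proposition~\ref{prop:check}}\label{app:check}
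For positive steps, put $a_k=\alpha_{i,k}+\alpha_{j,k}$ and $\varrho_k=\alpha_{i,k}/a_k$. Then
\begin{equation}\label{eq:area}
\tau_i(m,k)\tau_j(k,n)-\tau_j(m,k)\tau_i(k,n)=\sum_{l=m}^{k-1}\sum_{l'=k}^{n-1}a_la_{l'}(\varrho_l-\varrho_{l'}).
\end{equation}
In absolute value this is at most $T^2$ times the oscillation of $\varrho$ on $[m,n)$. This proves (i).

For (ii), let $h_{i,k}=1/\alpha_{i,k}$, so that $\varrho_k=h_{j,k}/(h_{i,k}+h_{j,k})$. Then
\[
|\varrho_{k+1}-\varrho_k|\le\frac{|h_{i,k+1}-h_{i,k}|+|h_{j,k+1}-h_{j,k}|}{h_{i,k}+h_{j,k}}=o(a_k),
\]
so the oscillation tends to zero. For (iii), replacing $\tau_i(k)$ by $\chi_i(s_k)$ changes the left side of~\eqref{eq:area} by $o(1)$. The argument for (i) then applies with integrals in place of sums.

For (iv) and (v), it suffices that $\sum_k\alpha_{i,k}(\hat X_{i,k}-X_i)$ converge almost surely. Under (iv), its partial sums form a local martingale with summable conditional variances, so it converges.

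Under (v), index the terms by the updates of agent $i$. The series becomes $\sum_na_nY(Z_n)$, where $a_n$ are the nonzero steps and $Y$ has stationary mean zero. For a finite chain with kernel $P$ and one recurrent class, the Poisson equation $Y=\Psi-P\Psi$ has a solution. Hence
\begin{equation}\label{eq:poisson}
Y(Z_n)=\big[\Psi(Z_n)-P\Psi(Z_{n-1})\big]+\big[P\Psi(Z_{n-1})-P\Psi(Z_n)\big].
\end{equation}
The first bracket is a bounded martingale difference, so its weighted series converges. The weighted series of the second converges by summation by parts, since $a_n\downarrow0$. \qed

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}
Let $z_k=x_k-x^*$, $\eta_k=(\bar\theta_k,\bar w_k,1)$ and $a_k=\max_i\alpha_{i,k}$. Then $\sum_ka_k^2<\infty$. Let $\Lambda_k$ be the agentwise matrix with blocks $\alpha_{i,k}I$. The recursion is
\begin{equation}\label{eq:rec}
z_{k+1}=z_k-\Lambda_k\big(Az_k+\Xi(Z_k)\eta_k\big),
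\end{equation}
where $\Xi$ has stationary mean zero and its $\mu$-rows vanish. Fix $m\ge1$ such that, for $k\ge m$, \eqref{eq:regular} holds and $a_k\|A\|^2\|Q\|\le c/2$.

We use the following bound. Let $g_k$ be deterministic, and let $\xi_k$ be a function of $Z_0,\dots,Z_{k-1}$. Then
\begin{equation}\label{eq:markov}
\Big\|\sum_{k=m}^{n-1}g_k^T\Xi(Z_k)\xi_k\Big\|_{L^p}\le K\Big(\sum_{k=m}^{n-1}\|g_k\|^2\|\xi_k\|_{L^p}^2\Big)^{1/2}+K\sum_{k=m+1}^{n-1}\|g_k\xi_k^T-g_{k-1}\xi_{k-1}^T\|_{L^p}.
\end{equation}
To see this, apply~\eqref{eq:poisson} to $\Xi$. The Burkholder and Minkowski inequalities bound the martingale part by the first term on the right. Summation by parts bounds the rest by the second term plus two boundary terms, and the first term dominates those.

\emph{Step 1: the adjoint estimate.}
Fix $n>m$ and a deterministic $y\perp\cK$. Starting from $y_n=y$, define for $k=n-1,\dots,m$
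\[
g_k=\Lambda_ky_{k+1},\qquad y_k=y_{k+1}-A^Tg_k .
\]
By~\eqref{eq:rec},
\begin{equation}\label{eq:dual}
y^Tz_n=y_m^Tz_m-\sum_{k=m}^{n-1}g_k^T\Xi(Z_k)\eta_k .
\end{equation}
Since $A\cK=0$, every $y_k$ is orthogonal to $\cK$. So the $\mu$-components of $g_k$, weighted by $1/\alpha_{i,k}$, sum to zero. Thus $g_k$ is centered, whatever the step-size ratios are.

Let $E_k=y_k^T\Lambda_kQ'y_k$. The matrices $\Lambda_k$ and $Q'$ commute, so
\[
E_k-E_{k+1}=y_{k+1}^T(\Lambda_k-\Lambda_{k+1})Q'y_{k+1}-2g_k^TQ'A^Tg_k+g_k^TA\Lambda_kQ'A^Tg_k .
\]
By~\eqref{eq:regular}, $\alpha_{i,k}-\alpha_{i,k+1}\le c_0\alpha_{i,k}^2$. The first and third terms are therefore each at most $\frac c2\|g_k\|^2$. The second is at most $-2c\|g_k\|^2$ by~\eqref{eq:lyap}. Summing gives $E_m+c\sum_k\|g_k\|^2\le E_n$. As $m$ is fixed,
\begin{equation}\label{eq:energy}
\|y_m\|^2+\sum_{k=m}^{n-1}\|g_k\|^2\le K\|y\|_{\Lambda_n}^2,
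\end{equation}
with $K$ independent of $n$ and $y$. Also $g_k-g_{k-1}=\Lambda_kA^Tg_k+(\Lambda_k\Lambda_{k-1}^{-1}-I)g_{k-1}$, so
\[
\|g_k-g_{k-1}\|\le Ka_k(\|g_k\|+\|g_{k-1}\|).
\]

\emph{Step 2: part (a).}
Let $\Theta_n=1+\max_{k\le n}\|\dist(z_k,\cK)\|_{L^p}$, which is finite. For $k\le n$ we have $\|\eta_k\|_{L^p}\le K\Theta_n$ and $\|\eta_k-\eta_{k-1}\|_{L^p}\le Ka_{k-1}\Theta_n$. Apply~\eqref{eq:markov} with $\xi_k=\eta_k$. By Cauchy--Schwarz and $\sum_ka_k^2<\infty$, both terms on its right are at most $K\Theta_n(\sum_k\|g_k\|^2)^{1/2}$. Moreover, $|y_m^Tz_m|\le\|y_m\|\dist(z_m,\cK)$. So~\eqref{eq:dual} and~\eqref{eq:energy} give
\[
\|y^Tz_n\|_{L^p}\le K\Theta_n\|y\|_{\Lambda_n}.
\]
Letting $y$ run through an orthonormal basis of $\cK^\perp$ yields $\|\dist(z_n,\cK)\|_{L^p}\le K\sqrt{a_n}\,\Theta_n$. This is at most $\Theta_n/2$ for large $n$, and then $\Theta_n\le\max\{\Theta_{n-1},2\}$. Hence $\Theta_n$ is bounded. Enlarging $K$ to cover $n\le m$, we obtain
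\begin{equation}\label{eq:own}
\|y^Tz_n\|_{L^p}\le K\|y\|_{\Lambda_n}\qquad\text{for all }n\text{ and all }y\perp\cK .
\end{equation}
Taking for $y$ the coordinate vectors of $w_i$ proves (a). In the same way, $\|\eta_n-\eta^*\|_{L^p}\le K\sqrt{a_n}$, where $\eta^*=(\bar\theta^*,\bar w^*,1)$.

\emph{Step 3: part (b).}
Let $y$ be a coordinate vector of $w_i$. Since $y\perp\ker A$, we can write $y=A^T\psi$. Put $h_{j,k}=1/\alpha_{j,k}$ and $H_k=\sum_jh_{j,k}$, so that $H_k=o(k)$. Let $\kappa_k\in\cK$ have all its $\mu$-blocks equal to $-\sum_jh_{j,k}\psi_{\mu,j}/H_k$, where $\psi_{\mu,j}$ are the $\mu$-blocks of $\psi$. Then $\pi_k=\Lambda_k^{-1}(\psi+\kappa_k)$ is orthogonal to $\cK$. Since $\kappa_k^TA=0$ and $\kappa_k^T\Xi=0$, \eqref{eq:rec} gives
\begin{equation}\label{eq:avg}
y^Tz_k+\psi^T\Xi(Z_k)\eta_k=\pi_k^T(z_k-z_{k+1}).
\end{equation}
The vectors $\kappa_k$ are bounded, and $\|\kappa_k-\kappa_{k-1}\|\le K(H_k-H_{k-1})/H_k$ for $k>m$. Hence $\|\pi_k\|_{\Lambda_k}\le K\sqrt{H_k}$ and
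\[
\|\pi_k-\pi_{k-1}\|_{\Lambda_k}\le K\sum_j\frac{h_{j,k}-h_{j,k-1}}{\sqrt{h_{j,k}}}\le2K\sum_j\big(\sqrt{h_{j,k}}-\sqrt{h_{j,k-1}}\big).
\]
Sum~\eqref{eq:avg} over $m\le k<n$. The right side becomes
\[
\pi_m^Tz_m-\pi_n^Tz_n+\sum_{k=m+1}^n(\pi_k-\pi_{k-1})^Tz_k .
\]
By~\eqref{eq:own}, its $L^2$ norm is $O(\sqrt{H_n})=o(\sqrt n)$.

Next use~\eqref{eq:markov} with $g_k=\psi$ and $\xi_k=\eta_k-\eta^*$. It shows that replacing $\eta_k$ by $\eta^*$ on the left costs $O(1+\sum_{k<n}a_k)$ in $L^2$. This is $o(\sqrt n)$ because $(a_k)$ is square summable. With $\Xi^{(n)}=n^{-1}\sum_{k<n}\Xi(Z_k)$, we conclude that
\begin{equation}\label{eq:linear}
\frac1n\sum_{k<n}y^Tz_k=-\psi^T\Xi^{(n)}\eta^*+o_{L^2}(n^{-1/2}).
\end{equation}

By the ergodic theorem, the sample means almost surely satisfy Assumption~\ref{as:model} for large $n$. Proposition~\ref{prop:stat}, applied to them, gives a point $\hat x_n$ whose $w$-blocks equal $\hat w_n$ and which satisfies $A(\hat x_n-x^*)+\Xi^{(n)}\hat\eta_n=0$. Here $\hat\eta_n$ is formed from $\hat x_n$ as $\eta_k$ is from $x_k$, and $\hat\eta_n\to\eta^*$ by continuity. Thus $y^T(\hat x_n-x^*)=-\psi^T\Xi^{(n)}\hat\eta_n$. By~\eqref{eq:markov}, $\|\Xi^{(n)}\|_{L^2}=O(n^{-1/2})$. Comparison with~\eqref{eq:linear} proves (b). \qed

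\section{Proof of Proposition~\ref{prop:diverge}}\label{app:diverge}
Take the complete bipartite graph with $\nu$ agents on each side. There is one state, the rewards are zero, $\phi=\sqrt\nu$, and $\gamma=1-\sqrt h$ with $h\in(0,1)$. Then $M_i=\nu$ and $B_i=\nu\sqrt h$. We will choose $h$, $\nu$ and $k_0$, in that order. Put
\[
\omega=\sqrt{8-2\epsilon^2},\quad u(s)=\epsilon\cos\omega s,\quad \ell_1=1+u,\quad \ell_2=1-u,\quad a_k=\frac1{k+k_0},\quad s_k=\sum_{m<k}a_m .
\]
The agents on side $i\in\{1,2\}$ use the step $a_k\ell_i(s_k)/\nu$. Since $\epsilon\omega<1-\epsilon$, we have $\ell_i(s_{k+1})\le(1+a_k)\ell_i(s_k)$. As $a_{k+1}=a_k/(1+a_k)$, the steps are nonincreasing. The bound on the bending follows from~\eqref{eq:area}, because $\varrho_k$ stays in an interval of length $\epsilon$.

The states that are constant on each side form an invariant subspace. Write $i'=3-i$. On this subspace the algorithm is the Euler scheme, with steps $a_k$, for
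\begin{equation}\label{eq:periodic}
\begin{aligned}
\dot\theta_i&=-\ell_i(\theta_i+\sqrt h\,w_i),&\qquad \dot v_i&=\ell_i(-v_i/\nu+w_i-w_{i'}),\\
\dot\mu_i&=\ell_i(w_i-w_{i'}),& \dot w_i&=\ell_i(\sqrt h\,\theta_i-v_i-\mu_i+v_{i'}+\mu_{i'}).
\end{aligned}
\end{equation}
This linear system has period $T_0=2\pi/\omega$.

\emph{Step 1: the period map is unstable.}
First replace $1/\nu$ by $0$. Put $\vartheta_i=\theta_i/\sqrt h$, $d=w_1-w_2$, $\sigma=w_1+w_2$ and $m=v_1+\mu_1-v_2-\mu_2$. These variables satisfy the closed system
\begin{align*}
\dot m&=4d,& \dot d&=-2m+h(\ell_1\vartheta_1-\ell_2\vartheta_2),\\
\dot\vartheta_i&=-\ell_i(\vartheta_i+w_i),& \dot\sigma&=-2um+h(\ell_1\vartheta_1+\ell_2\vartheta_2).
\end{align*}
At $h=0$ its period map is block triangular, with eigenvalues $\exp(\pm\mathrm i\sqrt8\,T_0)$, $1$, and $\exp(-T_0)$ twice. Since $1<\sqrt8/\omega<2$, the eigenvalue $1$ is simple. It belongs to the constant solution $m=d=0$, $\sigma=1$, $\vartheta_1=\vartheta_2=-\frac12$.

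Let $g=-4u/\epsilon^2$. Then $2u+2g+\ddot g/4=0$. The periodic linear functional $V=\sigma+gd-\dot g\,m/4$ therefore satisfies
\begin{equation}\label{eq:V}
\dot V=h\big[(1+g)\ell_1\vartheta_1+(1-g)\ell_2\vartheta_2\big].
\end{equation}
On the constant solution, $V=1$ and the bracket equals $-1-gu=4\cos^2\omega s-1$, which has mean $1$.

For small $h$, the simple eigenvalue continues to a real eigenvalue $\lambda(h)$. Its eigenvector, normalized by $V(0)=1$, depends continuously on $h$. Integrating~\eqref{eq:V} over one period along the corresponding solution gives
\[
\lambda(h)-1=hT_0+o(h).
\]
Fix $h>0$ with $\lambda(h)>1$. The closed system is a quotient of~\eqref{eq:periodic} with $1/\nu=0$, so $\lambda(h)$ is also an eigenvalue of the period map of that system. By continuity, we can fix a finite $\nu$ for which the period map $\Pi$ of~\eqref{eq:periodic} has spectral radius greater than $1$.

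\emph{Step 2: the iteration diverges.}
Take $k_0\ge2$ so large that every Euler step is invertible. Let $k_l$ be the first index with $s_{k_l}\ge lT_0$. Since $a_k\to0$, the transition matrices from $k_l$ to $k_{l+1}$ converge to $\Pi$.

Choose $r>1$ below the spectral radius of $\Pi$ and different from the moduli of its eigenvalues. There is a $\Pi$-invariant splitting $x=x_++x_-$, with norms in which $\|\Pi x_+\|\ge r_+\|x_+\|$ and $\|\Pi x_-\|\le r_-\|x_-\|$ for some $r_-<r<r_+$. Every matrix close enough to $\Pi$ maps the cone $\{\|x_-\|\le\|x_+\|\}$ into itself, and multiplies $\|x_+\|$ there by at least $r$. By invertibility, some initial state reaches a nonzero point of this cone at a sufficiently late time $k_l$. From then on, $\|x_{k_l}\|$ grows exponentially in $l$.

If $\bar w_k$ were bounded on this orbit, the updates would let $\bar\theta_k,\bar v_k,\bar\mu_k$ grow at most linearly in $s_k$. This is impossible, because $s_{k_l}=lT_0+o(1)$. So $\bar w_k$ is unbounded for one initial state. The iteration on the full state space is linear, so the initial states with bounded $\bar w_k$ form a proper subspace, which has measure zero. \qed

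\end{document}
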